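# UNIVERSAL LOWER BOUNDS FOR POLYNOMIAL KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel estimate $f_n$ of degree $m$ is the average of $K(x-X_{i_1},\dots,x-X_{i_m})$ over all $m$-tuples from an i.i.d. sample of size $n$ with density $f$ on $\mathbb R^d$. The kernel $K$ may take both signs and may depend on $n$ and $f$. For $m=d=1$, Devroye proved that the expected $L_1$ error is at least $1/\sqrt{528n}$. We show that for $m=2$, all $d$ and all $n\ge2$,

$$\frac{\log n}{10^6\,n}\le \inf_{K,f}E\left(\int|f_n-f|\right)\le\frac{9\log n}{n},$$

and that for every $m\ge3$ the infimum is of order $1/n$. A lower bound of order $1/\sqrt n$ holds again if the degree and the $L_1$ norm of the kernel stay bounded.

**Keywords:** density estimation, $L_1$ error, kernel estimate, U-statistics, translation equivariance, Hellinger distance.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. We determine, up to absolute constants, the smallest possible expected $L_1$ error of the *kernel estimate of degree $m$*,

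$$f_n(x)=\frac1{n^m}\sum_{i_1,\dots,i_m=1}^nK(x-X_{i_1},\dots,x-X_{i_m}),\tag{1}$$

for every $m\ge2$. Here $K$ is any real Borel function with

$$\|K\|=\sup_{y_1,\dots,y_m}\int|K(x-y_1,\dots,x-y_m)|\,dx<\infty .$$

A smoothing factor $h$ can be absorbed in $K$, since $h^{-d}K(\cdot/h)$ has the same norm.

The case $m=1$ is the estimate of Rosenblatt (1956) and Parzen (1962). On the real line, Devroye (1989) showed that its expected $L_1$ error is at least $1/\sqrt{528n}$ for every choice of $K$, $h$ and $f$. Two properties of that estimate are involved: it commutes with translations, and it is linear in the empirical measure. Without the first, we could take $f_n\equiv f$. Without the second, we could estimate a uniform density with error $O(1/n)$ by placing it at the smallest observation.

How much nonlinearity does it take to escape Devroye's bound? The estimates (1) keep the first property and replace linear maps by polynomials. For a fixed degree they are still averages of functions of a few observations, so one might expect the bound to persist. It does not, and the bound that replaces it has an extra logarithm.

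**Theorem 1.** *For $m=2$, all $d\ge1$ and all $n\ge2$,*

$$\inf_{K,f}E\left(\int|f_n-f|\right)\ge\frac{\log n}{10^6\,n}.$$

**Theorem 2.** *For every $d\ge1$ there is a density $f$, not depending on $n$, such that for all $n\ge2$,*

$$\inf_KE\left(\int|f_n-f|\right)\le\begin{cases}9(\log n)/n,& m=2,\\ 45/n,& m\ge3.\end{cases}$$

The second line has the best possible order. Indeed, the standard two-point argument of Le Cam (1973), recalled in Section 2, gives for every $m$, $K$ and $f$

$$E\left(\int|f_n-f|\right)\ge\frac1{e(n+1)}.\tag{2}$$

There are thus exactly three regimes, listed in Table 1. Even at the most favorable density, a quadratic estimate loses a logarithmic factor. A cubic estimate can avoid this loss, and higher degrees can improve only the constant.

*Table 1. Order of the smallest expected $L_1$ error on the real line.*

| Degree | Order | Source |
|---|---|---|
| $1$ | $1/\sqrt n$ | Devroye (1989) |
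| $2$ | $(\log n)/n$ | Theorems 1 and 2 |
| $\ge3$ | $1/n$ | Theorem 2 and (2) |

As in Devroye's theorem, the kernel may be chosen with knowledge of $n$ and $f$. The results describe the limits of the form (1), and do not provide a data-based choice of $K$. In Section 4 we find how the bound depends on $\|K\|$. The density in Theorem 2 is specially constructed, but in Section 5 we show that degree 12 gives the rate $1/n$ at the uniform density.

Earlier bounds of this kind concern $m=1$. See Watson and Leadbetter (1963) for the $L_2$ error, Devroye and Penrod (1984) for nonnegative kernels, and Devroye (1988) for $L_1$ bounds that depend on $f$. The rate $1/\sqrt n$ is attained for suitable densities with bounded spectrum (Devroye and Györfi, 1985; for $L_2$, see Chacón, Montanero and Nogales, 2007).

The closest estimates of higher degree are the local U-statistics of Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007), for which these authors obtain root-$n$ limit theorems. For example, smoothing the averages $(X_i+X_j)/2$ gives a quadratic estimate of the Cauchy density. Lower bounds that hold for all equivariant estimates, such as (2) or the inequalities of Wahl (2020), cannot yield Theorem 1, because they apply to cubic estimates too. We know of no earlier bound that separates degree two from degree three.

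## 2. Proof of Theorem 1

We need two lemmas. The first controls how much the mean of a U-statistic can change when the density changes. With second moments, this would follow from the Cauchy–Schwarz argument of the low-degree method (see Kunisky, Wein and Bandeira, 2019). Only first moments are available here.

**Lemma 1.** *Let $T$ be the U-statistic of $X_1,\dots,X_n$ with a symmetric integrable kernel $u$ of order $m\le n$. Let $|s|\le1$, $Es(X_1)=0$ and $Es^2(X_1)\le\sigma^2$, and put $w=2+2\sigma\sqrt n$. Then*

$$m\,\big|E\big(u(X_1,\dots,X_m)s(X_1)\big)\big|\le2m^2w\,E|T|.$$

*If $m=2$, then also $|E(u(X_1,X_2)s(X_1)s(X_2))|\le2w^2E|T|$.*

**Proof.** We may assume that $\sigma>0$. Put $W_0=0$ and

$$W_i=W_{i-1}+\frac{s(X_i)1_{A_i}}{P(A_i)},\qquad A_i=\{|W_{i-1}|\le2\sigma\sqrt n\}.$$

If $P(A_j)\ge1/2$ for all $j<i$, then $EW_{i-1}^2\le2n\sigma^2$, and Chebyshev's inequality gives $P(A_i)\ge1/2$. Hence all steps are at most 2 in absolute value. The sequence stops moving once it leaves $[-2\sigma\sqrt n,2\sigma\sqrt n]$. Given $X_i$, every step except the $i$-th has mean zero. Thus $W=W_n$ satisfies

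$$|W|\le w,\qquad EW=0,\qquad E(W\mid X_i)=s(X_i)\quad\text{for all }i.$$

The same construction works on any subsample.

Let $T=T_0+\dots+T_m$ be the Hoeffding decomposition, and let $T^\rho$ be the value of $T$ after each observation has been replaced, independently with probability $1-\rho$, by a fresh copy. The polynomial

$$\sum_{j=0}^m\rho^jE(T_j\operatorname{sign}T_1)=E(T^\rho\operatorname{sign}T_1)$$

is bounded in absolute value by $E|T|$ on $[0,1]$. A. A. Markov's inequality states that $|p'(0)|\le2m^2\max_{[0,1]}|p|$ for every polynomial $p$ of degree at most $m$. Therefore $E|T_1|\le2m^2E|T|$. Since $E(T_1W)=mE(u\,s(X_1))$, the first claim follows.

For $m=2$, split the sample into parts of sizes $k=\lfloor n/2\rfloor$ and $n-k$, and construct $W'$ and $W''$ from them. Pairs inside one part contribute nothing to $E(TW'W'')$, so

$$E(TW'W'')=\frac{k(n-k)}{\binom n2}\,E\big(u(X_1,X_2)s(X_1)s(X_2)\big).$$

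The fraction is at least $1/2$. $\square$

The second lemma is an inequality on the discrete cube. Its hypothesis is a pointwise gradient condition in the sense of Hajłasz (1996), and its proof uses a potential function in the manner of Burkholder (1984). Expectations in this lemma refer to the uniform law on $\{0,1\}^L$, and $\tau_k$ flips the $k$-th coordinate.

**Lemma 2.** *Let $F,G:\{0,1\}^L\to[0,\infty)$. Suppose that for $1\le k\le L$,*

$$|F(\omega)-F(\omega')|\le16^{-k}\big(G(\omega)+G(\omega')\big)$$

*whenever $\omega$ and $\omega'$ agree in their first $k-1$ coordinates. Then*

$$\sum_{k=1}^L16^kE\big(\sqrt F-\sqrt{F\circ\tau_k}\big)^2\le313\,EG.$$

**Proof.** For $v\ge0$ and $b>0$, let $\Phi(v,b)=vb/(v+b)$. This function is nondecreasing in both arguments, 1-Lipschitz in $v$, homogeneous of degree one, and at most $b$. We claim that if $v,v'\ge0$, $b'\ge b>0$ and $|v'-16v|\le b'$, then

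$$\big(\sqrt{v'}-\sqrt{16v}\big)^2\le12(b'-b)+10\{\Phi(16v,b)+\Phi(v',b')-2\Phi(v,b)\}.\tag{3}$$

Write $V=16v$, and let $D$ be the expression in braces. First take $b'=b=1$. If $V\le2$, then $v'\le3$ and

$$D\ge\frac V3+\frac{v'}4-\frac V8\ge\frac{V+v'}5\ge\frac{(\sqrt{v'}-\sqrt V)^2}5 .$$

If $V>2$, then

$$D\ge2\left(\frac{V-1}V-\frac V{V+16}\right)=\frac{2(15V-16)}{V(V+16)}\ge\frac1V\ge(\sqrt{v'}-\sqrt V)^2 .$$

By homogeneity, $(\sqrt{v'}-\sqrt V)^2\le5D$ whenever $b'=b$.

In general, let $v''$ be the point of $[V-b,V+b]$ nearest to $v'$. Then $v''\ge0$ and $|v'-v''|\le b'-b$. Consequently,

$$(\sqrt{v'}-\sqrt V)^2\le2(b'-b)+2(\sqrt{v''}-\sqrt V)^2,\qquad\Phi(v'',b)\le\Phi(v',b')+b'-b.$$

Applying the previous case to $v''$ proves (3).

By adding a small constant, we may assume that $G>0$. List the points of the cube in an order in which $G$ is nondecreasing. Let $\omega^{(k)}$ be the first point of the list that agrees with $\omega$ in its first $k$ coordinates, and put

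$$Y_k=F(\omega^{(k)}),\qquad v_k=16^kY_k,\qquad b_k=2G(\omega^{(k)}),\qquad0\le k\le L.$$

Then $b_k\ge b_{k-1}$, and the hypothesis gives $|v_k-16v_{k-1}|\le b_k$.

Given $\omega_1,\dots,\omega_{k-1}$, one of the two values of $\omega_k$ gives $\omega^{(k)}=\omega^{(k-1)}$, and hence $(v_k,b_k)=(16v_{k-1},b_{k-1})$. Apply (3) to the other value. With $\Psi_k=12b_k+10\Phi(v_k,b_k)$, we obtain

$$e_k^2:=16^kE\big(\sqrt{Y_k}-\sqrt{Y_{k-1}}\big)^2\le E\Psi_k-E\Psi_{k-1}.$$

Thus $\sum_ke_k^2\le E\Psi_L\le44\,EG$.

Finally, $Y_L=F$, and $Y_{k-1}$ is invariant under $\tau_k$. Therefore

$$4^k\big\|\sqrt F-\sqrt{F\circ\tau_k}\big\|_2\le2\cdot4^k\big\|\sqrt{Y_L}-\sqrt{Y_{k-1}}\big\|_2\le2\sum_{j=k}^L4^{k-j}e_j .$$

By Young's inequality for sequences, the sum of the squares of these numbers is at most $(8/3)^2\cdot44\,EG\le313\,EG$. $\square$

**Proof of Theorem 1.** We begin with some observations that hold for any degree. Put

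$$r(x)=E|f_n(x)-f(x)|,\qquad R=\int r,\qquad f_\theta=f(\cdot+\theta).$$

If the sample is drawn from $f_\theta$, the expected error at $x$ is $r(x+\theta)$, and the expected $L_1$ error is again $R$. Define

$$\delta(\theta)=\tfrac12\int|f-f_\theta|,\qquad H(\theta)=\Big(\int(\sqrt f-\sqrt{f_\theta})^2\Big)^{1/2}.$$

Both functions are continuous and vanish at the origin. As $|\theta|\to\infty$, they tend to $1$ and $\sqrt2$ respectively. Also, $H$ is even and subadditive, and $\delta\le H$.

The laws of the sample under $f$ and $f_\theta$ have a common part of mass $(1-\delta)^n$, and the distances from $f_n$ to $f$ and $f_\theta$ add up to at least $2\delta$. Hence $R\ge\delta(1-\delta)^n$, and the choice $\delta=1/(n+1)$ gives (2).

When $\delta\le1/2$, consider the density $q=\min(f,f_\theta)/(1-\delta)$. It can be written as $q=f(1+s)$, where $|s|\le1$, $Es(X_1)=0$ and

$$Es^2(X_1)\le4\int_{f>f_\theta}\frac{(f-f_\theta)^2}f\le\min(4\delta,16H^2).\tag{4}$$

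The same is true with $f$ and $f_\theta$ interchanged.

If $m\le n$, sorting the indices in (1) by their pattern of ties shows that $f_n(x)$ is a U-statistic with a symmetric kernel $\tilde K(x-\cdot,\dots,x-\cdot)$. The function $\tilde K$ is a convex combination of copies of $K$ with permuted and repeated arguments, so $\|\tilde K\|\le\|K\|$. Let $\Gamma_q(x)$ be the mean of $f_n(x)$ when the sample is drawn from $q$. All these means exist for almost every $x$.

Now let $m=2$, and suppose that $H(\theta)\le\eta$, where $n^{-1/2}\le\eta\le1/2$. Apply Lemma 1 to $T=f_n(x)-f(x)$ with $\sigma=4\eta$, so that $w\le10\eta\sqrt n$. We get

$$|\Gamma_q(x)-f(x)|=\big|E\big(u\,(1+s(X_1))(1+s(X_2))\big)\big|\le(1+8w+2w^2)r(x)\le281n\eta^2r(x).$$

The same argument applies to $f_\theta$, with the same $q$. Hence, for almost every $x$,

$$|f(x)-f(x+\theta)|\le281\,n\eta^2\big(r(x)+r(x+\theta)\big).\tag{5}$$

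The logarithm comes from using (5) at many scales at once. In view of (2), we may assume that $n\ge16$. Let $L=\lfloor\log_{16}n\rfloor$, and choose $\theta_1,\dots,\theta_L$ with $H(\theta_k)=4^{-k}$. Put

$$F_x(\omega)=f\Big(x+\sum_k\omega_k\theta_k\Big),\qquad G_x(\omega)=500\,n\,r\Big(x+\sum_k\omega_k\theta_k\Big).$$

If $\omega$ and $\omega'$ agree in their first $k-1$ coordinates, then

$$H\Big(\sum_j(\omega_j-\omega_j')\theta_j\Big)\le\tfrac43\,4^{-k}.$$

The right side lies in $[n^{-1/2},1/2]$, and $281\cdot16/9<500$. By (5), the pair $F_x,G_x$ satisfies the hypothesis of Lemma 2 for almost every $x$. Integrating the conclusion over $x$ gives

$$L=\sum_{k=1}^L16^kH^2(\theta_k)\le313\cdot500\,nR.$$

Since $L\ge(\log n)/(2\log16)$, the theorem follows. $\square$

## 3. Proof of Theorem 2

The density consists of smaller and smaller cubes. An observation in a small cube tells us, almost exactly, where the larger cubes are. The number of such observations is random, and we use a polynomial to cancel its fluctuation.

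*The density.* Let $a_i=(2^i,0,\dots,0)$ and $p_j=2^{-j-1}$. Given numbers $\varepsilon_k\in(0,1)$, put $\ell_1=1/2$ and $\ell_k=\ell_{k-1}p_k^3\varepsilon_k/(4d)$ for $k\ge2$. In this section, $\varepsilon_k=2^{-8^k}$. For $j\ge1$, define

$$I_j=a_{2j-1}+[0,\ell_j]^d,\qquad I_j'=a_{2j}+[0,\ell_j]^d,\qquad g_j=p_j\ell_j^{-d}\,1_{I_j\cup I_j'}.$$

Then $\int g_j=2^{-j}$, and $f=\sum_jg_j$ is a density. Let $S$ be the union of the cubes.

If $y$ and $y'$ lie in the cubes with corners $a_i$ and $a_{i'}$, then the first coordinate of $y-y'$ is within $1/2$ of the even integer $2^i-2^{i'}$. When this integer is nonzero, it determines $i$ and $i'$. Thus, if $y_1,\dots,y_m\in S$ are not all in one cube, their differences determine the cube of each of them.

*An estimate of $g_j$.* Fix $k>j$. Let $c$ be a function on $S^m$, $m\in\{2,3\}$, such that

- $c$ depends only on the cubes containing its arguments, and $|c|\le2p_k^{-m}$;
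- $c=0$ if all arguments lie in one cube, or if none lies in $I_k\cup I_k'$.

When $c(y_1,\dots,y_m)\ne0$, let $y$ be the first argument in $I_k\cup I_k'$, and let $a$ be the corner $a_{2k-1}$ or $a_{2k}$ of its cube. Set

$$K_j(x-y_1,\dots,x-y_m)=c(y_1,\dots,y_m)\,g_j(x-y+a),$$

and let $K_j=0$ at all other points. The definition is consistent because the differences determine the cubes. Clearly $\|K_j\|\le2^{-j}\max|c|$.

Since $y-a\in[0,\ell_k]^d$, we have $\int|g_j(\cdot-y+a)-g_j|\le2^{-j}\cdot2d\ell_k/\ell_j$. The estimate $g_{nj}$ with kernel $K_j$ therefore satisfies

$$\int|g_{nj}-g_j|\le2^{-j}\big(\varepsilon_k+|1-Q|\big),\qquad Q=\frac1{n^m}\sum_{i_1,\dots,i_m}c(X_{i_1},\dots,X_{i_m}).\tag{6}$$

*The choice of $c$.* Write $p=p_k\le1/8$, $\xi=1-1_{I_k}/p$ and $\xi'=1-1_{I_k'}/p$. Let

$$Z_\kappa(y_1,y_2)=\xi(y_1)\xi'(y_2)+\kappa\,(\xi-\xi')(y_1)\,(\xi-\xi')(y_2),$$

and take

$$c=\begin{cases}1-Z_\kappa(y_1,y_2),&\kappa=p,& m=2,\\[4pt] 1-\tfrac12Z_\kappa(y_1,y_2)\,(\xi+\xi')(y_3),&\kappa=\dfrac{p(1-3p)}{1-2p},& m=3.\end{cases}\tag{7}$$

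In both cases $0\le\kappa\le p$ and $|c|\le2p^{-m}$. If no argument lies in $I_k\cup I_k'$, then $\xi=\xi'=1$ at every argument, and $c=0$. If all arguments lie in $I_k$, or all in $I_k'$, then $Z_\kappa=1-1/p+\kappa/p^2$. For $m=2$ this equals 1. For $m=3$ it equals $2p/(2p-1)$, the reciprocal of $\frac12(\xi+\xi')(y_3)$. So $c=0$ again, as required.

Let $\bar\xi$ and $\bar\xi'$ be the sample means of $\xi$ and $\xi'$. Then

$$|1-Q|=\big|\bar\xi\bar\xi'+\kappa(\bar\xi-\bar\xi')^2\big|\,\Big|\frac{\bar\xi+\bar\xi'}2\Big|^{m-2}\le\Big(\frac{\bar\xi^2+\bar\xi'^2}2\Big)^{m/2}\le\frac{|\bar\xi|^m+|\bar\xi'|^m}2 .$$

The moments of the binomial distribution give $E\bar\xi^2\le1/(np)$, and $E\bar\xi^4\le4/(np)^2$ when $np\ge1$. Using the Cauchy–Schwarz inequality for the third moment, we obtain

$$E|1-Q|\le\begin{cases}(np)^{-1},&m=2,\\ 2(np)^{-3/2},&m=3,\ np\ge1.\end{cases}\tag{8}$$

*The estimate of $f$.* For $n<16$, the kernel $K=0$ suffices. For $n\ge16$, let $\Lambda=\log_2n$ and $N=\lfloor\Lambda\rfloor-2$, and let $J$ be the least integer with $8^J\ge\Lambda$. Then $1/p_J\le4\Lambda^{1/3}\le n$.

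Take $K=K_1+\dots+K_N$, where $K_j$ is built with $k=\max(j+1,J)$. For each of these values, $\varepsilon_k\le1/n$ and $np_k\ge1$. The components $g_j$ with $j>N$ have total mass $2^{-N}\le8/n$. By (6) and (8), for $m=2$,

$$E\left(\int|f_n-f|\right)\le\frac9n+\sum_{j=1}^N2^{-j}\,\frac{2^{j+2}+4\Lambda^{1/3}}n\le\frac{4\Lambda+1+4\Lambda^{1/3}}n\le\frac{6\Lambda}n\le\frac{9\log n}n .$$

For $m=3$, since $2^N\le n/4$ and $\Lambda\le n/4$,

$$E\left(\int|f_n-f|\right)\le\frac9n+\frac{16}{n^{3/2}}\Big(\sum_{j=1}^N2^{j/2}+\sqrt\Lambda\Big)\le\frac{9+28+8}n=\frac{45}n .$$

A kernel may ignore some of its arguments, so this also covers $m>3$. $\square$

## 4. A bound for kernels of bounded norm

The norms of the kernels in Section 3 grow with $n$. This cannot be avoided.

**Theorem 3.** *For all $d\ge1$, $1\le m\le n$ and $1\le M\le n$,*

$$\inf_{\|K\|\le M,\ f}E\left(\int|f_n-f|\right)\ge\frac1{72\,m^4\sqrt{Mn}}.$$

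*If $m\ge2$, $n\ge2$ and $64\le M\le n/\log^2n$, the infimum is at most $61/\sqrt{Mn}$.*

Thus Devroye's bound survives, with another constant, for any fixed kernel of any degree, uniformly over all nonrandom smoothing factors and all densities. For a fixed degree, it also holds uniformly over the nonnegative kernels that integrate to one in $x$, since these have norm 1.

**Proof.** We use the notation of Section 2. Choose $\theta$ with $\delta=\delta(\theta)=1/(4m^2M)$, and note that $\int|q-f|\le2\delta$. On $[0,1]$, the second derivative of $t\mapsto\Gamma_{f+t(q-f)}$ has $L_1$ norm at most $m(m-1)M(2\delta)^2$. Hence

$$\Gamma_q(x)=\Gamma_f(x)+mE\big(\tilde K(x-X_1,\dots,x-X_m)s(X_1)\big)+\Delta(x),$$

where $\int|\Delta|\le2m^2M\delta^2=\delta/2$. Lemma 1 and (4) give

$$\int|\Gamma_q-f|\le(1+2m^2w)R+\frac\delta2,\qquad w=2+4\sqrt{n\delta}.$$

The same bound holds for $\int|\Gamma_q-f_\theta|$, and the two integrals add up to at least $2\delta$. Since $1+2m^2w\le9m^2\sqrt{n/M}$, we conclude that

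$$R\ge\frac{\delta}{18m^2\sqrt{n/M}}=\frac1{72\,m^4\sqrt{Mn}}.$$

For the upper bound, it suffices to treat $m=2$. Use the construction of Section 3 with $\varepsilon_k=1/n$ for all $k$, and with $k=j+1$ for all $j\ge1$. Let $N=\lfloor\log_2M\rfloor-6$. For $j\le N$, take $c$ from (7), so that $\|K_j\|\le2^{j+5}\le M/2$. For $j>N$, take

$$c(y_1,y_2)=\frac{1_{I_k}(y_1)\,(1-1_{I_k}(y_2))}{p(1-p)},\qquad p=p_k,$$

so that $\|K_j\|\le5$. In this second case, if $\hat p$ is the fraction of the sample in $I_k$, then

$$E|1-Q|=E\,\frac{|\hat p-p|\,|1-p-\hat p|}{p(1-p)}\le\frac{E|\hat p-p|}p\le\frac1{\sqrt{np}}.$$

For a given difference $y_1-y_2$, at most two of the $K_j$ are nonzero. Thus $K=\sum_{j\ge1}K_j$ has norm at most $M$. By (6) and (8), its expected error is at most

$$\frac{4N+1}n+\frac2{\sqrt n}\sum_{j>N}2^{-j/2}\le\frac{6\log n}n+\frac{55}{\sqrt{Mn}}\le\frac{61}{\sqrt{Mn}}.\qquad\square$$

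## 5. The uniform density

With a larger but still fixed degree, the rate of the extreme order statistics can be reached at a familiar density.

**Theorem 4.** *Let $f$ be the uniform density on $[0,1]$, and let $m=12$. There is an absolute constant $C$ such that for all $n\ge2$,*

$$\inf_KE\left(\int|f_n-f|\right)\le\frac Cn .$$

We write a precise estimate as a telescoping sum of differences of ratios, and replace each reciprocal by a truncated geometric series. A similar truncation occurs in the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008).

**Proof.** Let $N=\lfloor\log_2n\rfloor$. For $0\le k\le N$, put $\beta_k=2^k-1$ and

$$z_k=\int_0^1e^{-\beta_ky}\,dy\ge\int_0^1(1-y)^{\beta_k}\,dy=2^{-k}.$$

Define

$$A_k(x)=\frac1{(nz_k)^2}\sum_{i,j}e^{-\beta_k(1+X_i-X_j)}\,1_{\{|X_i-X_j|\le1\}}\,f(x-X_i),\qquad B_k=\int A_k .$$

Let $\pi(t)=3-3t+t^2$, so that $t\pi(t)=1-(1-t)^3$, and set

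$$f_n=A_0+\sum_{k=1}^N(A_kB_{k-1}-A_{k-1}B_k)\,\pi(B_{k-1}B_k).$$

Each $A_k$ is a kernel estimate of degree 2, and each $B_k$ is an average of a bounded function of $X_i-X_j$. Multiplying out shows that $f_n$ has the form (1) with $m=12$.

We use the following consequence of Bernstein's inequality. If $U$ is the average of $n$ i.i.d. variables with values in $[0,b]$ and mean $\mu$, then for $1\le t<\infty$,

$$\|U-\mu\|_t\le C_t\big(\sqrt{b\mu/n}+b/n\big).\tag{9}$$

Here and below, $C_t$ denotes constants depending only on $t$.

The indicators in $A_k$ equal one almost surely. So $B_k=U_kV_k$, where $U_k$ and $V_k$ are the sample means of $e^{-\beta_kX_i}/z_k$ and $e^{-\beta_k(1-X_i)}/z_k$. These variables have mean one and values in $[0,2^k]$. By (9) and Hölder's inequality,

$$\|B_k-1\|_t\le C_t(2^k/n)^{1/2}.\tag{10}$$

Put $D_k=A_k-B_kf$. Since $\int|f(\cdot-y)-f|=2y$ for $0\le y\le1$,

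$$\int|D_k|\le2V_k\cdot\frac1n\sum_{i=1}^n\frac{X_ie^{-\beta_kX_i}}{z_k}.$$

The terms of the last sum are at most $e\,2^kX_ie^{-2^kX_i}$. They therefore lie in $[0,1]$ and have mean at most $e2^{-k}$. Applying (9) again gives $\big\|\int|D_k|\big\|_2\le C2^{-k}$.

Now $B_0=1$ and $A_kB_{k-1}-A_{k-1}B_k=D_kB_{k-1}-D_{k-1}B_k$. Hence $f_n-f=\sum_{k=0}^NP_kD_k$, where

$$P_0=(1-B_1)^3,\qquad P_N=B_{N-1}\pi(B_{N-1}B_N),$$

and, for $0<k<N$,

$$P_k=B_{k-1}\pi(B_{k-1}B_k)-B_{k+1}\pi(B_kB_{k+1})=\frac{(1-B_kB_{k+1})^3-(1-B_{k-1}B_k)^3}{B_k}.$$

The first expression shows that $P_k$ is a fixed polynomial in $B_{k-1}-1$, $B_k-1$ and $B_{k+1}-1$. The second shows that it has no terms of degree less than three. By (10), $\|P_k\|_2\le C(2^k/n)^{3/2}$. This bound also holds for $k=0$, and for $k=N$ because $2^N>n/2$. The Cauchy–Schwarz inequality now gives

$$E\left(\int|f_n-f|\right)\le C\sum_{k=0}^N2^{-k}\left(\frac{2^k}n\right)^{3/2}\le\frac{C'}n.\qquad\square$$
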